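\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}

\title{Are the Sample Paths Rough?\\ Optimal Detection from Discrete and Noisy Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A covariance that is smooth on either side of the diagonal is compatible both with differentiable sample paths and with diffusion-like ones. We determine how much roughness is needed before the data can tell them apart. Suppose that the second moment function is $\beta$-H\"older on the triangle, $\beta\ge2$, and that each of $n$ curves is measured at $r\ge2$ random times with a fixed noise level. For processes of bounded kurtosis and $n$ above a constant, the smallest expected quadratic variation that can be distinguished from zero has exact order
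\[
(nr^2)^{-\frac{\beta-1}{2\beta+1}}+n^{-1/2}r^{-4/7}.
\]
For Gaussian data, $4/7$ becomes $5/8$. Thus two points per curve suffice, and the gain from denser sampling does not stop at $n^{-1/2}$. We obtain the corresponding rates for higher derivatives, for common grids and for estimation, and a test with a standard normal null limit. We then treat arbitrary designs. For Gaussian data and $\beta\ge4$, one variational formula gives the detection boundary for every design and noise level, up to constants that depend on neither. The same argument shows, for $\beta\ge2$, that quadratic statistics are minimax up to a constant for every continuous linear functional of the second moment function. This holds for Gaussian curves, and also for independent, not necessarily identically distributed, curves of bounded kurtosis.
\end{abstract}

\tableofcontents

\section{Introduction}

In functional data analysis (FDA) one learns about the law of a random function $X$ from $n$ realisations. In longitudinal applications each realisation is seen at a few irregular times, and with noise. The standard methods \cite{YMW,LH} compensate by smoothing a covariance that is assumed twice differentiable on the unit square, which forces the paths to be differentiable. Mohammadi and Panaretos \cite{MP} noticed that smoothness on the triangle $\triangle=\{0\le t\le s\le1\}$ is enough. Brownian motion and related diffusions then become admissible, and their reflected triangle estimator recovers the covariance at the usual rates.

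This leaves a question that a uniformly accurate covariance estimate does not settle: are the paths at hand rough or not? The answer decides whether velocities exist, and whether individual dynamics call for an ordinary or a stochastic differential equation. Roughness and measurement error both make nearby observations disagree, so it is not obvious how well they can be separated.

We answer this question in the minimax sense, within the class of \cite{MP}. Roughness is measured by the expected quadratic variation $\theta$ of $X$ or of one of its derivatives. Theorem \ref{thm:test} gives the exact order of the smallest detectable $\theta$, for random designs and common grids, at a fixed noise level, under either a kurtosis bound or Gaussianity. Theorem \ref{thm:est} does the same for estimating $\theta$. These rates behave differently from those for the mean and covariance. The detection boundary improves indefinitely with the number of points per curve. Under random design, a transition from sparse to dense behaviour occurs only above a critical smoothness, and beyond that transition Gaussianity changes the exponent.

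Our second contribution removes the design assumptions. Optimality in FDA is usually established one sampling scheme at a time \cite{CY,BH1,YY}. The triangle class has a property that the classical smooth class lacks: it contains a covariance, that of Brownian motion, which dominates all the others up to a constant. Given enough smoothness on $\triangle$, integrated Brownian motion plays the same role among the differentiable processes. We use this to characterise the Gaussian detection boundary, and the minimax risk of every continuous linear functional, under arbitrary designs and noise levels (Theorem \ref{thm:any}). For Gaussian data and Sobolev smoothness, a single penalised smoother on the triangle is optimal for all these functionals and designs at once (Corollary \ref{cor:spline}).

The closest work is that of Berger and Holzmann \cite{BH1,BH2}. They derive optimal covariance rates on common grids under triangle smoothness, and propose assessing path smoothness by comparing one-sided derivatives on the diagonal. We know of no earlier detection boundary for this problem, and of no roughness test with a proven level under sparse noisy sampling.

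\section{Problem and Background}

Let $X_1,\dots,X_n$ be independent processes on $[0,1]$ with continuous paths and a common second moment function $G(s,t)=\E X_i(s)X_i(t)$. Working with $G$ avoids estimating the mean. We observe
\begin{equation}\label{model}
Y_{ij}=X_i(T_{ij})+U_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,r.
\end{equation}
The errors $U_{ij}$ are i.i.d.\ and centred, with unknown variance $\sigma^2$. Curves, times and errors are independent.

For a symmetric kernel $D$, let $\|D\|_\beta$ be the $\mathcal C^\beta$ norm of its restriction to $\triangle$, with one-sided derivatives at the boundary. Using derivatives from within $\triangle$, define the \emph{jumps}
\[
J_mD(x)=(\partial_t-\partial_s)\,\partial_s^m\partial_t^mD(x,x),\qquad \theta_m(D)=\int_0^1J_mD(x)\,dx .
\]
Let $\mathcal E_m$ be the space of kernels with $J_0D=\dots=J_{m-1}D=0$. There is no restriction when $m=0$. Proposition \ref{prop:paths} below shows that $G\in\mathcal E_m$ means that $X$ has $m$ mean-square derivatives, and that $\theta=\theta_m(G)$ then vanishes exactly when it has one more. We test
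\[
H_0:\ \theta=0\qquad\text{against}\qquad H_1:\ \theta\ge\rho .
\]
Fix $\epsilon\in(0,1)$. The \emph{detection boundary} $\rho^*(\mathcal M)$ of a model $\mathcal M$ is the infimum of the $\rho$ for which some test has maximal errors of the two kinds summing to at most $\epsilon$. The case $m=0$, rough against differentiable, is the main one.

Three further lines of work bear on this problem.
\begin{itemize}
\item Mohammadi, Santoro and Panaretos \cite{MSP} estimate the diffusion coefficient of a linear equation from derivatives of a triangle smoother. Their bounds are slower than $n^{-1/2}$ for every $r$. Aue, H\"ormann and Ofner \cite{AHO} obtain near-minimax rates for sparsely sampled Gauss--Markov processes. Both start from a diffusion model, whereas our null hypothesis contains general differentiable processes.
\item Kneip, Po{\ss} and Sarda \cite{KPS} and Golovkine, Klutchnikoff and Patilea \cite{GKP} estimate regularity exponents from replicated curves. Their theory lets the number of points per curve grow.
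\item For a single densely observed path, A\"it-Sahalia and Jacod \cite{AJ} test for a Brownian component in a semimartingale. Gloter and Jacod \cite{GJ} show that a non-vanishing volatility is estimable under noise at the rate $r^{-1/4}$. These are results for $r\to\infty$.
\end{itemize}

\section{Methodology and Theory}

\subsection{Motivation}

The jumps have a direct meaning for the paths. The last sentence of the next result refers to the kurtosis condition C(1) of Section \ref{sec:theory}.

\begin{proposition}\label{prop:paths}
Let $G\in\mathcal E_m$ and $\|G\|_{2m+2}<\infty$. Then $X$ has $m$ mean-square derivatives, and
\begin{equation}\label{incr}
\E\{X^{(m)}(t+u)-X^{(m)}(t)\}^2=J_mG(t)\,u+O(u^2)\qquad(u\downarrow0)
\end{equation}
uniformly in $t$. Thus $J_mG\ge0$, and $\theta$ is the limit of the expected quadratic variations of $X^{(m)}$. If $\theta=0$, then $X$ has $m+1$ mean-square derivatives and its paths lie in the Sobolev space $H^{m+1}$ almost surely. If $\theta>0$, it does not have $m+1$ mean-square derivatives. In that case the paths lie outside $H^{m+1}$ with positive probability under C(1), and almost surely if $X$ is Gaussian.
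\end{proposition}

For example, $\theta_0=1$ for Brownian motion and the Brownian bridge, while $\theta_0=0$ and $\theta_1=1$ for integrated Brownian motion.

One could estimate $\theta$ by differentiating a smoother of the products $Y_{ij}Y_{ik}$. Those products carry the full variability of $X$, however, most of which has nothing to do with roughness. To get below $n^{-1/2}$ we cancel the smooth part of each curve before multiplying.

Take four consecutive stretches of a short interval, and fit a polynomial $\pi_g$ to the measurements of one curve on stretch $g$. If $G$ equals a polynomial $P$ on $\triangle$, then $\E\,\pi_g(s)\pi_{g'}(t)$ is $P(s,t)$ for $g>g'$ and $P(t,s)$ for $g<g'$. Hence
\begin{equation}\label{cross}
\E\{(\pi_3-\pi_1)(s)\,(\pi_2-\pi_4)(t)\}=P(s,t)-P(t,s).
\end{equation}
The right side is the mismatch between the triangle and its reflection. On the left, each factor ignores polynomial trends, and the two factors share no measurement error. The construction is related to generalised quadratic variations \cite{IL} and to pre-averaging \cite{JLMPV}. When the curves have too few points for it, we pool squared differences across curves.

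\subsection{The Jump Estimator}\label{sec:estimator}

Let $d=\lceil\beta\rceil$, let $1/h$ be an integer, and cut $[0,1]$ into \emph{cells} $I$ of length $h$. In each cell, mark $4d$ equally spaced interior points and centre a \emph{bin} of length $\eta h$ at each, where $\eta=\eta(d)$ is small. The bins form four consecutive groups of $d$. Below, $c_0$ is a small constant and $C_0$ a large one, depending only on $d$ and the bounds on the design density. All selections use the design alone.

\medskip\noindent\textbf{Pair version ($rh<C_0$).} Let $q=\lceil c_0nr^2h^2\rceil$. For each cell $I$ and each choice of one bin from group 3 and one from group 2, select $q$ curves having exactly two times in $I$, one in each of these bins. Regress the $d^2q$ responses $\frac12(Y_{ij}-Y_{ik})^2$ on $(s,t)=(T_{ij},T_{ik})$, $s>t$, by least squares over polynomials of degree below $d$ in each variable. If $\widehat V_I$ is the fit, put $\widehat a=-J_m\widehat V_I$ on $I$.

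\medskip\noindent\textbf{Crossed version ($rh\ge C_0$).} Let $q=\lceil c_0rh\rceil$. For each cell $I$, select $\lceil n/2\rceil$ curves having at least $q$ times in every bin, and keep $q$ times per bin. For each such curve, let $\pi_1,\dots,\pi_4$ be the least squares polynomials of degree below $d$ on the four groups. Average $(\pi_3-\pi_1)(s)(\pi_2-\pi_4)(t)$ over the selected curves to get a polynomial $\widehat R_I$, and put $\widehat a=\frac12J_m\widehat R_I$ on $I$.

\medskip
In both cases set $\widehat\theta=\int_0^1\widehat a$. If the selection is impossible, set $\widehat\theta=0$.

\subsection{Asymptotic Theory}\label{sec:theory}

Fix an integer $m\ge0$ and numbers $\beta\ge2m+2$, $K\ge4$ and $\tau>0$. We impose the following conditions.
\begin{itemize}
\item[C(0)] Either the $T_{ij}$ are i.i.d.\ with a density between $1/K$ and $K$ (\emph{random design}), or $T_{ij}=j/r$ (\emph{common grid}).
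\item[C(1)] Every finite linear combination $\ell=\sum_kc_kX_i(t_k)$ satisfies $\E\ell^4\le K(\E\ell^2)^2$. Moreover $\sigma\le\tau$ and $\E U_{ij}^4\le K\tau^4$.
\item[C(2)] $G\in\mathcal E_m$ and $\|G\|_\beta\le K$.
\end{itemize}
The design density need not be known or continuous. For $m=0$ and $\beta=2$, C(2) is the smoothness condition of \cite{MP}, applied to $G$. The kurtosis bound holds for Gaussian processes and for expansions with independent scores of bounded kurtosis.

Let $\mathcal P$ be the model defined by C(1) and C(2), and let $\mathcal G$ be its submodel with Gaussian curves and errors. Write $\alpha=2m+1$ and
\begin{equation}\label{rate}
\rho_\gamma=(nr^2)^{-\frac{\beta-\alpha}{2\beta+1}}+n^{-1/2}\,r^{-\frac{\gamma}{2\alpha+1+\gamma}}+r^{-(\beta-\alpha)}\,\mathbb I\{\text{common grid}\}.
\end{equation}
The associated bandwidths are
\[
h_0=(nr^2)^{-1/(2\beta+1)},\qquad h_\gamma=\min\{h_0,\ r^{-2/(2\alpha+1+\gamma)}\}\quad(\gamma\ge1).
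\]
On a common grid they are increased to $C_0/r$ if smaller. We always round them up to the reciprocal of an integer. Constants, including those implicit in $\asymp$ and $\lesssim$, depend only on $(m,\beta,K,\tau,\epsilon)$ in this subsection.

\begin{theorem}[Detection]\label{thm:test}
Under C(0), there is a constant $n_0$ such that, for all $r\ge2$,
\[
\rho^*(\mathcal P)\asymp\rho_4\quad(n\ge n_0),\qquad\qquad\rho^*(\mathcal G)\asymp\rho_5\quad(n\ge1).
\]
The order $\rho_\gamma$ is attained by taking $h=h_\gamma$ and rejecting when $|\widehat\theta|$ exceeds a constant multiple of $\rho_\gamma$.
\end{theorem}

\begin{theorem}[Estimation]\label{thm:est}
Under C(0), for all $n\ge1$ and $r\ge2$, the minimax root mean squared error for $\theta$ has order $\rho_0$ over $\mathcal P$ and order $\rho_1$ over $\mathcal G$.
\end{theorem}

The lower bounds in both theorems hold already for centred i.i.d.\ curves, Gaussian errors of known variance and a known design density. For $m=0$ and random design, the four rates are $(nr^2)^{-(\beta-1)/(2\beta+1)}$ plus the following terms.
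\begin{center}
\begin{tabular}{l|cc}
& bounded kurtosis & Gaussian\\ \hline
estimation & $n^{-1/2}$ & $n^{-1/2}r^{-1/4}$\\
detection & $n^{-1/2}r^{-4/7}$ & $n^{-1/2}r^{-5/8}$
\end{tabular}
\end{center}
In this setting the second term of the detection boundary can dominate only if $\beta>3$, or $\beta>7/2$ in the Gaussian case. For $\beta=2$ the boundary is $(nr^2)^{-1/5}$ throughout. It depends only on the number of within-curve pairs, and is $o(n^{-1/2})$ once $r\gg n^{3/4}$. At $n=1$, the Gaussian estimation rate reduces to the $r^{-1/4}$ of \cite{GJ}. On a common grid of fixed size, by contrast, the boundary stays bounded away from zero however many curves are observed.

The threshold in Theorem \ref{thm:test} involves the bounds in C(1) and C(2). Slight undersmoothing removes this dependence. Write $\widehat\theta=\sum_{i,I}\xi_{iI}$, where $\xi_{iI}$ is the contribution of curve $i$ in cell $I$. In the pair version, first subtract from the responses their overall average, which leaves $\widehat\theta$ unchanged. Put
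\[
Z=\widehat\theta\Big/\Big(\sum_{i,I}\xi_{iI}^2\Big)^{1/2},\qquad\varsigma^2=(nr^2h^{2\alpha+1})^{-1}.
\]

\begin{corollary}[A Pivotal Test]\label{cor:pivot}
Consider the random design with $n\to\infty$ and any $r=r_n\ge2$. Take any sequence of laws in $\mathcal P$ with a fixed error distribution and $\sigma>0$. Let $h=o(h_4)$ and $nr^2h^4\ge1$. Then $Z\to N(0,1)$ in distribution under $H_0$, and $Z\to\infty$ in probability if $\theta/\varsigma\to\infty$.
\end{corollary}

Since $\varsigma\asymp\rho_4$ at $h=h_4$, the loss relative to the boundary over $\mathcal P$ can be made to grow arbitrarily slowly.

\subsection{Arbitrary Designs}

Let $B^{(j)}$ be the covariance of the $j$-fold integrated Brownian motion
\[
\sum_{k\le j}\frac{Z_kt^k}{k!}+\int_0^t\frac{(t-v)^j}{j!}\,dW(v),
\]
where the $Z_k$ are standard normal and independent of each other and of $W$. This kernel is a polynomial on $\triangle$, lies in $\mathcal E_j$ and has $J_jB^{(j)}=1$. Write $D\preceq D'$ if $D'-D$ is non-negative definite. The following comparison is a version, for signed kernels, of estimates familiar under the Sacks--Ylvisaker conditions \cite{SY,RWW}.

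\begin{lemma}\label{lem:unit}
There is a constant $C=C(m)$ such that every $D\in\mathcal E_m$ satisfies:
\begin{itemize}
\item[(i)] $\pm D\preceq C\|D\|_{2m+2}\,B^{(m)}$;
\item[(ii)] $-D\preceq C\|D\|_{2m+4}\,B^{(m+1)}$, provided that $J_mD\ge0$.
\end{itemize}
\end{lemma}

The lemma has two uses. It bounds the variance of quadratic statistics throughout the class. It also shows that $B^{(m)}$ remains a covariance after a small perturbation in any direction of $\mathcal E_m$. Nothing similar holds in $\mathcal C^2([0,1]^2)$. The kernels $l^{-2}\cos(\pi ls)\cos(\pi lt)$, $l\ge1$, are bounded there, and a process whose covariance dominates them all has $\E\|X'\|^2=\infty$.

Now let curve $i$ be observed at any $r_i\ge1$ distinct deterministic times, and allow any $\tau\ge0$. Let $\|\cdot\|$ be either $\|\cdot\|_\beta$ or a Sobolev norm $H^p(\triangle)$ with $p>\beta+1$, and define $\mathcal P$ and $\mathcal G$ using this norm in C(2). Write $Y_i$ for the data vector of curve $i$, and $D_i=(D(T_{ij},T_{ik}))_{j,k}$. With $B=B^{(j)}$ and $S_i=B_i+\tau^2\mathrm I$, define
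\begin{align*}
\Delta_j(D,e)^2&=\sum_i\big\|S_i^{-1/2}(D_i+e\tau^2\mathrm I)S_i^{-1/2}\big\|_F^2,\\
\widetilde\Delta_j(D,e)^2&=\sum_i\min_{H=H^T}\Big\{\|H\|_{\rm op}^2+\big\|S_i^{-1/2}(D_i+e\tau^2\mathrm I-B_i^{1/2}HB_i^{1/2})S_i^{-1/2}\big\|_F^2\Big\}.
\end{align*}
Here $\|\cdot\|_F$ is the Frobenius norm, and $e\in\mathbb R$ accounts for the unknown noise variance. For a linear functional $L$, continuous for $\|\cdot\|$, put
\[
\omega(L;\Delta)=\sup\{L(D):\ D\in\mathcal E_m,\ \|D\|\le1,\ |e|\le1,\ \Delta(D,e)\le1\}.
\]
Define $\omega_+$ in the same way with the additional constraint $J_mD\ge0$.

\begin{theorem}[Every Design]\label{thm:any}
The following hold with constants that depend only on $m$, $K$, $\epsilon$ and the chosen norm. In particular they do not depend on $n$, the design, $\tau$ or $L$.
\begin{itemize}
\item[(a)] If $\beta\ge2m+4$, then $\rho^*(\mathcal G)\asymp\omega_+(\theta_m;\Delta_{m+1})$.
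\item[(b)] If $\beta\ge2m+2$, the minimax root mean squared error for $L(G)$ has order $\omega(L;\Delta_m)$ over $\mathcal G$ and order $\omega(L;\widetilde\Delta_m)$ over $\mathcal P$.
\end{itemize}
Each order is attained using a statistic of the form $\sum_iY_i^TA_iY_i$.
\end{theorem}

The theorem covers unbalanced designs, fragments and noiseless data. The functional may be a value $G(s,t)$, a derivative, or the local variance $J_0G(t)$. The lower bound over $\mathcal P$ in (b) uses curves that are not identically distributed; the Gaussian lower bounds use i.i.d.\ curves.

Moduli of this kind are due to Donoho and Liu \cite{DL}; see also \cite{Don,JN}. Quadratic estimation with a working covariance goes back to Rao \cite{Rao}. The obstacle to combining the two is that the variance of a quadratic statistic depends on the unknown kernel, which is also constrained to be non-negative definite. Lemma \ref{lem:unit} removes both difficulties.

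\begin{corollary}[One Smoother for All Designs]\label{cor:spline}
Take the Sobolev norm and $S_i=B_i^{(m)}+\tau^2\mathrm I$. Let $(\widehat G,\widehat e)$ minimise
\[
\sum_i\big\|S_i^{-1/2}(Y_iY_i^T-D_i-e\tau^2\mathrm I)S_i^{-1/2}\big\|_F^2+\|D\|^2+e^2
\]
over $D\in\mathcal E_m$ and $e\in\mathbb R$. Then $L(\widehat G)$ attains the minimax order over $\mathcal G$ for every continuous linear $L$, every design and every $\tau\ge0$, with constants as in Theorem \ref{thm:any}.
\end{corollary}

For $m=0$ this is a reflected triangle smoother weighted by the Brownian covariance $1+\min(s,t)$. It needs $p$ and $\tau$, but no bandwidth. The analogous property of splines in regression is classical \cite{Li}.

\section{Appendix}

\subsection{Structure of the Triangle Class}

Put $x=(s+t)/2$ and $u=s-t$, and write $D(s,t)=g(x,|u|)$. Then
\[
J_jD=-2\,\partial_u\big(\tfrac14\partial_x^2-\partial_u^2\big)^jg(\cdot,0).
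\]
By induction, $D\in\mathcal E_m$ if and only if $\partial_u^kg(\cdot,0)=0$ for all odd $k<2m$. In that case
\begin{equation}\label{odd}
D\in\mathcal C^{2m}([0,1]^2),\qquad J_mD=2(-1)^{m+1}\partial_u^{2m+1}g(\cdot,0).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:paths}]
By \eqref{odd}, $X^{(m)}$ exists in mean square and has second moment function $F=\partial_s^m\partial_t^mG$. Expanding $F(t+u,t+u)-2F(t+u,t)+F(t,t)$ within $\triangle$ gives \eqref{incr}. If $\theta=0$, then $G\in\mathcal E_{m+1}$, so $G\in\mathcal C^{2m+2}([0,1]^2)$ and the claims follow.

If $\theta>0$, then \eqref{incr} excludes a further mean-square derivative. The quadratic variations $Q_k$ of $X^{(m)}$ along dyadic partitions satisfy $\E Q_k\to\theta$. By C(1) and Minkowski's inequality, $\E Q_k^2\le K(\E Q_k)^2$. The Paley--Zygmund inequality gives $\PP(Q_k\ge\E Q_k/2)\ge1/(4K)$, while $Q_k\to0$ almost surely on $\{X\in H^{m+1}\}$. This event therefore has probability less than one. For Gaussian $X$ it has probability zero, by the zero--one law for measurable subspaces.
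\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:unit}]
For a finite signed measure $\nu$ on $[0,1]$, write $D[\nu]=\iint D\,d\nu\,d\nu$ and
\[
\nu_j=\int\frac{t^j}{j!}\,d\nu(t),\qquad N_j(v)=\int_{(v,1]}\frac{(t-v)^j}{j!}\,d\nu(t).
\]
Then $B^{(j)}[\nu]=\sum_{k\le j}\nu_k^2+\int N_j^2$. Taylor's formula reads
\[
\int f\,d\nu=\sum_{j\le m}\nu_jf^{(j)}(0)+\int N_mf^{(m+1)}
\]
whenever $f^{(m)}$ is Lipschitz. Apply it to $D$ first in $s$ and then in $t$. By \eqref{odd}, the function $t\mapsto\partial_s^{m+1}\partial_t^jD(v,t)$ is continuous for $j<m$. For $j=m$ it jumps by $J_mD(v)$ at $t=v$. We obtain
\begin{equation}\label{ident}
D[\nu]=\int(J_mD)N_m^2+\sum_{i,j\le m}\nu_i\nu_j\,\partial_s^i\partial_t^jD(0,0)+2\sum_{j\le m}\nu_j\int f_jN_m+k[N_m\,dv],
\end{equation}
where $f_j=\partial_s^{m+1}\partial_t^jD(\cdot,0)$ and $k$ is the symmetric kernel equal to $\partial_s^{m+1}\partial_t^{m+1}D$ on $\triangle$. The Cauchy--Schwarz inequality gives (i).

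For (ii), note that $\int_0^1N_m=\nu_{m+1}$ and $\int_v^1N_m=N_{m+1}(v)$. Hence
\[
\int f_jN_m=f_j(0)\nu_{m+1}+\int f_j'N_{m+1}.
\]
Part (i) with $m=0$, applied to $k$, gives
\[
|k[N_m\,dv]|\le C\|D\|_{2m+4}\Big(\nu_{m+1}^2+\int N_{m+1}^2\Big).
\]
So the last three terms of \eqref{ident} are bounded in absolute value by $C\|D\|_{2m+4}B^{(m+1)}[\nu]$. The first term is non-negative.
\end{proof}

\subsection{Upper Bounds}

We use two facts about a Gaussian vector $Y$ with mean $\mu$ and $M=\E YY^T$. For symmetric $A$ and $Q=Y^TAY$,
\begin{equation}\label{gauss}
\Var\,Q=2\,\tr(AMAM)-2(\mu^TA\mu)^2,\qquad\PP(|Q|\le y)\le C\,(y/|\E Q|)^{1/2}.
\end{equation}
The first is Isserlis' formula. The second follows from the Carbery--Wright inequality \cite{CW}: a polynomial $Q$ of degree two in Gaussian variables satisfies $\PP\{|Q|\le\lambda(\E Q^2)^{1/2}\}\le C\lambda^{1/2}$, with $C$ absolute.

\begin{lemma}\label{lem:design}
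Under the random design, if $h$ is small and $nr^2h^4\ge1$, the selection in Section \ref{sec:estimator} fails with probability at most $Ch^{-1}e^{-c/h}$. On a common grid with $rh\ge C_0$ it never fails.
\end{lemma}

\begin{proof}
If $rh<C_0$, a curve qualifies for a given pair of bins with probability at least
\[
r(r-1)(\eta h/K)^2(1-Kh)^{r-2}\ge cr^2h^2.
\]
For $c_0\le c/2$, Chernoff's bound shows that fewer than $q$ curves qualify with probability at most $e^{-c'nr^2h^2}$.

If $rh\ge C_0$, a curve fails in a given cell with probability at most $4de^{-crh}$. More than half of the curves fail with probability at most $2^n(4de^{-crh})^{n/2}\le e^{-c'nrh}$, provided $C_0$ is large. We fix $C_0$ first and then $c_0$. Both $nr^2h^2$ and $nrh$ are at least $1/h$, and a union bound concludes. The claim for the grid is immediate.
\end{proof}

\begin{lemma}\label{lem:mse}
Condition on a design for which the selection succeeds, and put $\delta^2=(\theta+h^2+h^{\beta-\alpha})^2/n$. Over $\mathcal P$,
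\[
|\E\widehat\theta-\theta|\lesssim h^{\beta-\alpha},\qquad\Var\,\widehat\theta\lesssim\varsigma^2+\delta^2.
\]
Over $\mathcal G$, also
\[
\Var\,\widehat\theta\lesssim\varsigma^2+n^{-1}\big(h\|J_mG\|_\infty^2+h^5+h^{2\beta-2\alpha}\big).
\]
\end{lemma}

\begin{proof}
\emph{Weights.} Express polynomials in coordinates in which the cell has length one. Choose one point from each bin of a group, or one pair from each of the $d^2$ products of bins. For small $\eta$, the resulting interpolation matrix is close to the one at the marked points, so it has a bounded inverse. The selected observations split into $q$ such sets. The least squares Gram matrix is therefore at least $cq$ times the identity, and each fitted coefficient is a linear combination of responses with weights $O(1/q)$. In these coordinates, applying $J_m$ contributes a factor $h^{-\alpha}$ and integrating over the cell a factor $h$.

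\emph{Bias.} In the pair version the responses have mean
\[
V(s,t)=\sigma^2+\tfrac12G(s,s)+\tfrac12G(t,t)-G(s,t),
\]
with $\|V\|_\beta\le C$ and $J_mV=-J_mG$. Replace $V$ on $I^2\cap\triangle$ by its Taylor polynomial of degree $d-1$ at the centre of the diagonal of $I^2$. The fit reproduces this polynomial, whose jump is within $Ch^{\beta-\alpha}$ of $J_mV$. The remainder is $O(h^\beta)$ and contributes $O(h^{\beta-\alpha})$ to $\widehat a$. In the crossed version, do the same with the Taylor polynomial $P$ of $G$ and use \eqref{cross}, noting that $J_m$ maps $P(s,t)-P(t,s)$ to $2J_mP$.

For the variance, split $\widehat\theta$ into the parts that are quadratic in $X$, bilinear in $X$ and $U$, and quadratic in $U$. Call them $XX$, $XU$ and $UU$. Within $XU$, and within $UU$, terms from different cells are uncorrelated.

\emph{Variance, pair version.} There are $d^2q/h$ responses, with weights $|w_{iI}|\lesssim h^{1-\alpha}/q$. Thus $\sum w_{iI}^2\lesssim\varsigma^2$, and $UU$ has variance $O(\varsigma^2)$. Since $G$ is Lipschitz, an increment of $X$ within a cell has second moment $O(h)$. By C(1) its fourth moment is $O(h^2)$. So $XU$ has variance $O(h\varsigma^2)$. Each curve contributes at most $1/h$ terms, so by Cauchy--Schwarz $XX$ has variance $O(h^{-1}h^2\varsigma^2)=O(h\varsigma^2)$.

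\emph{Variance, crossed version.} Each $\xi_{iI}$ is a sum of at most $d^2$ terms $w\,\ell(Y_i)\ell'(Y_i)$ with $|w|\lesssim h^{1-\alpha}/n$. The contrasts $\ell,\ell'$ use disjoint sets of times in $I$, annihilate polynomials of degree below $d$, and have $O(q)$ weights of size $O(1/q)$. In particular $\E\ell(U)^2\lesssim(rh)^{-1}$. We claim that
\begin{equation}\label{vI}
\E\ell(X)^2\lesssim v_I:=h^\alpha\bar a_I+h^{\alpha+2}+h^\beta,\qquad\bar a_I=h^{-1}\int_IJ_mG .
\end{equation}
Indeed, the Taylor expansion above gives $G=\sum_{k<d}p_k(x)|u|^k+O(h^\beta)$ on $I^2$, where $p_k$ is a bounded polynomial of degree below $d-k$. The terms with even $k$ are polynomials in $(s,t)$, and $\ell$ annihilates them. Those with odd $k<\alpha$ vanish because $G\in\mathcal E_m$. Those with odd $k>\alpha$ are $O(h^{\alpha+2})$. By \eqref{odd}, $p_\alpha$ is within $Ch^{\beta-\alpha}$ of a constant multiple of $J_mG\ge0$. Equivalence of norms on polynomials then gives $\sup_I|p_\alpha|\lesssim\bar a_I+h^{\beta-\alpha}$. This proves \eqref{vI}.

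We have $h^{1-\alpha}\sum_Iv_I=\sqrt n\,\delta$. Using C(1) and Minkowski's inequality for $XX$, the variances of $XX$, $XU$ and $UU$ are bounded, up to constants, by
\begin{equation}\label{three}
\frac{h^{2-2\alpha}}n\Big(\sum_Iv_I\Big)^2=\delta^2,\qquad\frac{h^{2-2\alpha}}n\sum_I\frac{v_I}{rh}\le\delta\varsigma,\qquad\frac{h^{2-2\alpha}}n\sum_I\frac1{(rh)^2}=\varsigma^2 .
\end{equation}

In the Gaussian case we can use the weak dependence between cells. If $\ell$ and $\ell''$ belong to different cells $I$ and $I''$, then $G$ is $\mathcal C^\beta$ on $I\times I''$. Subtracting its Taylor polynomial gives $|\E\ell(Y_i)\ell''(Y_i)|\lesssim h^\beta$. By \eqref{gauss},
\[
\Var\,\widehat\theta\lesssim\frac{h^{2-2\alpha}}n\Big\{\sum_I\Big(v_I+\frac1{rh}\Big)^2+h^{2\beta-2}\Big\},
\]
which gives the last claim.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:test} and \ref{thm:est}]
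By Lemma \ref{lem:mse}, the conditional mean squared error is at most a constant times
\begin{equation}\label{mse}
h^{2\beta-2\alpha}+(nr^2h^{2\alpha+1})^{-1}+h^\gamma/n.
\end{equation}
Here $\gamma=0$ over $\mathcal P$ and $\gamma=1$ over $\mathcal G$. Under $H_0$ one may take $\gamma=4$ and $\gamma=5$ respectively.

Take $h=h_\gamma$. The first two terms of \eqref{mse} are $O(\rho_\gamma^2)$ by substitution. The third is $1/n$ if $\gamma=0$, and is at most a constant times the second otherwise. Also $nr^2h^4\ge1$. If $h$ exceeds a fixed constant, then $\rho_\gamma\gtrsim1$ and there is nothing to prove, since $\theta\le C$. Otherwise Lemma \ref{lem:design} makes the failure probability both $O(h^{2\beta})$ and smaller than $\epsilon/4$. This proves the upper bounds in Theorem \ref{thm:est}.

Reject $H_0$ when $|\widehat\theta|>A\rho_\gamma$. Given a successful selection, the probability of false rejection is $O(A^{-2})$. Let $\theta\ge A'\rho_\gamma$ with $A'\ge2A$. Over $\mathcal P$, Lemma \ref{lem:mse} gives $\E(\widehat\theta-\theta)^2\lesssim\rho_4^2+\theta^2/n$, so the probability of acceptance is $O(A'^{-2}+1/n)$. Over $\mathcal G$ we have $\E\widehat\theta\ge(A'-C)\rho_5$, and \eqref{gauss} bounds that probability by $C\{A/(A'-C)\}^{1/2}$ for every $n$. Choose $A$, then $A'$ and $n_0$, large enough.
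\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pivot}]
By Lemma \ref{lem:design} we may condition on a successful selection. Let $\xi^0_{iI}$ be the centred $UU$ terms and $M$ their number. They are independent, and $M\to\infty$.

First, $\sum\Var\,\xi^0_{iI}\asymp\varsigma^2$. For the lower bound, replace each response (pair version) or each product $Y_{ij}Y_{ik}$ (crossed version) by $|T_{ij}-T_{ik}|^\alpha$. Polynomials are reproduced exactly, so $\widehat\theta$ becomes $\pm2\,\alpha!$. The weights of these $O(nr^2h)$ responses or products therefore have absolute sum at least $ch^{-\alpha}$. Their sum of squares is at least $c\varsigma^2$. The corresponding noise variables are uncorrelated, each with variance at least $\sigma^4$.

Next, the variables $M(\xi_{iI}^0)^2/\varsigma^2$ are uniformly integrable. In the pair version they are bounded multiples of copies of one integrable variable. In the crossed version they have bounded second moments, because $\ell(U)$ and $\ell'(U)$ are independent with fourth moments $O\{(rh)^{-2}\}$. Lindeberg's theorem and the weak law of large numbers give
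\[
\sum\xi^0_{iI}\Big/\Big\{\sum(\xi^0_{iI})^2\Big\}^{1/2}\to N(0,1),
\]
with a denominator of exact order $\varsigma$ in probability.

The bounds for $XX$ and $XU$ in the proof of Lemma \ref{lem:mse} also bound the sums of the second moments of their individual terms. In the pair version, the subtracted average tends to $\sigma^2$ in probability. Hence both $(\widehat\theta-\theta-\sum\xi^0_{iI})^2$ and $\sum(\xi_{iI}-\xi_{iI}^0)^2$ are
\[
O_P(\delta^2+\delta\varsigma+h^{2\beta-2\alpha})+o_P(\varsigma^2).
\]
Since $h=o(h_4)$, we have $h^{\beta-\alpha}=o(\varsigma)$ and $\delta=\theta/\sqrt n+o(\varsigma)$. Under $H_0$ both remainders are $o_P(\varsigma^2)$, which gives the normal limit. If $\theta/\varsigma\to\infty$, then $\widehat\theta/\theta\to1$ and $\sum\xi_{iI}^2/\theta^2\to0$ in probability.
\end{proof}

\subsection{Lower Bounds}

In each case we exhibit two laws at arbitrarily small total variation distance whose parameters differ by the required order. For testing, one of them satisfies $H_0$. Le Cam's two-point argument then gives the bound.

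For centred Gaussian laws we use
\begin{equation}\label{tv}
\mathrm{TV}\{N(0,\Sigma_0),N(0,\Sigma_1)\}\le2\big\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\big\|_F .
\end{equation}
This is trivial if the norm exceeds $1/2$. Otherwise it follows from Pinsker's inequality and $y-\log(1+y)\le y^2$ for $|y|\le1/2$.

We also use that a mixture of centred normal laws whose variances differ by a factor of at most three has kurtosis at most four. Indeed, if $v\in[\frac12,\frac32]$, then $\E v^2\le2\E v-\frac34\le\frac43(\E v)^2$.

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm:test} and \ref{thm:est}]
Take $N(0,\tau^2)$ errors, so that every data covariance matrix is at least $\tau^2\mathrm I$. Under either design, for all $h>0$,
\begin{equation}\label{pairs}
\E\sum_{j\ne k}(1+|T_{ij}-T_{ik}|/h)^{-2}\lesssim r^2h .
\end{equation}

\emph{First and third terms of \eqref{rate}.} Let $\psi_1$ be smooth on $[0,\infty)$, vanish outside $[0,1]$, and equal $v^m/m!$ for small $v\ge0$. Let $\psi_0\in\mathcal C_c^\infty(0,1)$ have the same $L^2$ norm. The moving averages $\int\psi_l(t-v)\,dW(v)$, $l=0,1$, have covariances
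\[
k_l(u)=\int_0^\infty\psi_l(v)\psi_l(v+|u|)\,dv .
\]
These are smooth for $u\ge0$, vanish for $|u|\ge1$, and agree at zero. The process with $l=0$ is infinitely differentiable. The one with $l=1$ has $m$ derivatives, the last being a Brownian motion plus a differentiable process.

For small $b>0$ and $h\le1$, the Gaussian laws with covariances $G_l=b\,h^\beta k_l\{(s-t)/h\}$ therefore belong to $\mathcal G$. They have $\theta=0$ and $\theta=b\,h^{\beta-\alpha}$ respectively. By \eqref{tv} and \eqref{pairs}, the data laws are at distance $O\{b(nr^2h^{2\beta+1})^{1/2}\}$. Taking $h=(nr^2)^{-1/(2\beta+1)}$ gives the first term. On the common grid with $h=1/r$ the two data laws coincide, which gives the third.

\emph{Second term.} The kernel
\[
F_j(s,t)=\sum_{l\ge1}l^{-2j-2}\cos\pi l(s-t)
\]
is a polynomial in $|s-t|$ on the unit square. It belongs to $\mathcal E_j$ and has $J_jF_j=\pi^{2j+2}$. Let $j=m+1$ for testing and $j=m$ for estimation, and put $g=2(j-m)$. In all four cases, $\gamma=2g$ for $\mathcal P$ and $\gamma=2g+1$ for $\mathcal G$. For small constants $b$ and $\lambda$, set
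\[
\Omega=\lceil r^{2/(2\alpha+1+\gamma)}\rceil\le r,\qquad\vartheta=\lambda n^{-1/2}\Omega^{-\gamma/2},\qquad G_0=bF_j,\qquad G_1=b(F_j+\vartheta F_m).
\]
The values of $\theta$ differ by a constant multiple of $\vartheta$, which is the desired order.

Generate the curves as series in $\cos\pi lt$ and $\sin\pi lt$. The two coefficients at frequency $l$ have variance $b\,l^{-2j-2}$ under $G_0$, and this is multiplied by $1+\vartheta l^g$ under $G_1$. We pass from one law to the other in two steps, changing first the frequencies $l\le\Omega$ and then the rest.

For $\mathcal G$, take all coefficients independent and Gaussian. Even if they were observed, \eqref{tv} bounds the distance in the first step by
\[
C\Big(n\sum_{l\le\Omega}\vartheta^2l^{2g}\Big)^{1/2}\lesssim\lambda.
\]

For $\mathcal P$, draw $\zeta_i\in\{\pm\frac12\}$ independently for each curve. Given $\zeta_i$, take the coefficients independent and Gaussian, with variance $b\,l^{-2j-2}\{1+\zeta_i(l/\Omega)^g\}$ for $l\le\Omega$. The first step changes $\E\zeta_i$ from $0$ to $\vartheta\Omega^g=\lambda n^{-1/2}$, which produces the required second moments. Only the law of $(\zeta_i)$ changes, so the distance is again $O(\lambda)$. The two conditional variances of any linear functional differ by a factor of at most three, so C(1) holds.

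In both models, the second step adds the kernel $b\vartheta\sum_{l>\Omega}l^{-\alpha-1}\cos\pi lu$ to the (conditional) covariance. By summation by parts it is $O\{\vartheta\Omega^{-\alpha}(1+\Omega|u|)^{-1}\}$ for $|u|\le1$. Condition on the design and on the $\zeta_i$. By \eqref{tv} and \eqref{pairs}, the squared distance is at most a constant times
\[
n\vartheta^2\Omega^{-2\alpha}(r+r^2/\Omega)\le2n\vartheta^2r^2\Omega^{-2\alpha-1}\le2\lambda^2 .
\]
Taking $\lambda$ small completes the proof.
\end{proof}

\subsection{Proofs for Arbitrary Designs}

\begin{proof}[Proof of Theorem \ref{thm:any}]
The chosen norm dominates $\|\cdot\|_\beta$ up to a constant, so Lemma \ref{lem:unit} applies. Let $B=B^{(m+1)}$ in (a) and $B=B^{(m)}$ in (b). The matrices $B_i$ are invertible, because $B[\nu]=0$ forces $\nu$ to annihilate all smooth functions.

For $z=(D,e)$ put $N(z)=\max(\|D\|,|e|)$. In (b), let $\mathcal K$ be the space of all $z$ with $D\in\mathcal E_m$ and $N(z)<\infty$. In (a), let $\mathcal K$ be the convex cone of those with $J_mD\ge0$, and put $L=\theta_m$. Denote the relevant seminorm by $\Delta$ and the relevant modulus by $\omega$. We may assume $\omega>0$, since otherwise $L=0$.

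\emph{Duality.} We have $\Delta(z)=\max_{A\in\mathcal A}\langle A,z\rangle$, where $\langle A,z\rangle=\sum_i\tr\{A_i(D_i+e\tau^2\mathrm I)\}$. Here $\mathcal A$ is the compact convex set of tuples of symmetric matrices with
\begin{equation}\label{dual}
\sum_i\Big\{\big\|S_i^{1/2}A_iS_i^{1/2}\big\|_F^2+\big\|B_i^{1/2}A_iB_i^{1/2}\big\|_{\rm tr}^2\Big\}\le1 .
\end{equation}
The trace norm term is dual to $\|H\|_{\rm op}$ and is omitted in the Gaussian case.

By homogeneity, $L(D)\le\omega\{N(z)+\Delta(z)\}$ on $\mathcal K$. The function $L(D)-\omega N(z)-\omega\langle A,z\rangle$ is concave in $z$, and affine and continuous in $A$. As $\mathcal A$ is compact, Fan's minimax theorem \cite{Fan} lets us exchange $\sup_z$ and $\min_A$. Hence a single $A\in\mathcal A$ satisfies
\begin{equation}\label{sep}
L(D)\le\omega\{N(z)+\langle A,z\rangle\}\qquad\text{for all }z\in\mathcal K .
\end{equation}
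Let $Q=\sum_iY_i^TA_iY_i$, and write $\sigma^2=e\tau^2$ with $e\in[0,1]$. For $z=(G,e)$ we have $\E Q=\langle A,z\rangle$ and $N(z)\le K$.

\emph{Variance.} In (b), and under $H_0$ in (a), Lemma \ref{lem:unit}(i) gives $G\preceq CB$. Hence $\E Y_iY_i^T\preceq CS_i$. In the Gaussian case, \eqref{gauss} and \eqref{dual} yield $\Var\,Q\le C$.

Over $\mathcal P$, write $Y_i=x_i+U_i$. The variances of $x_i^TA_iU_i$ and $U_i^TA_iU_i$ are at most $\tau^2\|G_i^{1/2}A_i\|_F^2$ and $C\tau^4\|A_i\|_F^2$. Both are at most $C\|S_i^{1/2}A_iS_i^{1/2}\|_F^2$. Diagonalising $B_i^{1/2}A_iB_i^{1/2}$, with eigenvalues $\mu_k$, gives $x_i^TA_ix_i=\sum_k\mu_k\ell_k^2$, where the $\ell_k$ are linear in $x_i$ and $\E\ell_k^2\le C$. By C(1), its standard deviation is at most $C\sum_k|\mu_k|$. So \eqref{dual} again gives $\Var\,Q\le C$.

\emph{Upper bounds.} In (b), apply \eqref{sep} to $z$ and $-z$. The estimator $\omega Q$ has bias at most $K\omega$ and variance at most $C\omega^2$.

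In (a), both $z$ and $-z$ lie in $\mathcal K$ under $H_0$, so $|\E Q|\le K$. Rejecting when $|Q|$ exceeds a large constant therefore has level $\epsilon/2$. Under the alternative, \eqref{sep} gives $\E Q\ge\theta/\omega-K$. By \eqref{gauss}, the probability of acceptance is below $\epsilon/2$ once $\theta/\omega$ exceeds a constant.

\emph{Gaussian lower bounds.} Choose a feasible $(D,e)$ with $L(D)\ge\omega/2$. Fix $b>0$ with $b\|B\|\le K/2$. For small $\lambda>0$, compare the centred Gaussian models
\[
(G,\sigma^2)=(bB,\ \tau^2/2)\qquad\text{and}\qquad(G,\sigma^2)=\big(bB+\lambda D,\ (1/2+\lambda e)\tau^2\big).
\]
The kernel $bB+\lambda D$ is a covariance, by Lemma \ref{lem:unit}(ii) in (a) and Lemma \ref{lem:unit}(i) in (b). Both models belong to $\mathcal G$, and in (a) the first satisfies $H_0$. The first data covariance is at least $\min(b,\frac12)S_i$, so \eqref{tv} bounds the distance by $C\lambda$. The values of $L$ differ by at least $\lambda\omega/2$.

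\emph{Lower bound over $\mathcal P$.} Choose $(D,e)$ in the same way for $\widetilde\Delta_m$. Let $H_i$ attain the minima in its definition, and put $\kappa_i=\|H_i\|_{\rm op}$, so that $\sum\kappa_i^2\le1$. With $b_i(t)=(B(t,T_{ij}))_j$, define the kernel
\[
\Gamma^i(s,t)=b_i(s)^TB_i^{-1/2}H_iB_i^{-1/2}b_i(t).
\]
At the times of curve $i$ it equals $B_i^{1/2}H_iB_i^{1/2}$. Also $\pm\Gamma^i\preceq\kappa_iB$, because $b_i(s)^TB_i^{-1}b_i(t)$ is the covariance of a conditional expectation of a process with covariance $B$.

Draw independent $\zeta_i\in\{\pm\frac14\}$. Given $\zeta_i$, let $X_i$ be centred and Gaussian, according to one of the following two specifications, with $0/0=0$:
\begin{align*}
&\E\zeta_i=0,&&\text{covariance }\ b(B+\zeta_i\Gamma^i/\kappa_i);\\
&\E\zeta_i=\lambda\kappa_i/b,&&\text{covariance }\ b(B+\zeta_i\Gamma^i/\kappa_i)+\lambda(D-\Gamma^i).
\end{align*}
Use the same two error laws as before. The second moment functions are $bB$ and $bB+\lambda D$, for every $i$. For small $\lambda$, all conditional covariances lie between $bB/2$ and $3bB/2$, so C(1) holds.

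Changing the law of $(\zeta_i)$ costs at most $C\lambda(\sum\kappa_i^2)^{1/2}\le C\lambda$ in total variation. Given $(\zeta_i)$, the data covariances differ by $\lambda(D_i+e\tau^2\mathrm I-B_i^{1/2}H_iB_i^{1/2})$. By \eqref{tv} this costs at most $C\lambda$ more. Taking $\lambda$ small completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:spline}]
Give the pairs $z=(D,e)$ the Hilbert norm $|z|^2=\|D\|^2+e^2$. Put
\[
\Phi z=\big(S_i^{-1/2}(D_i+e\tau^2\mathrm I)S_i^{-1/2}\big)_i,\qquad R=\big(S_i^{-1/2}Y_iY_i^TS_i^{-1/2}\big)_i .
\]
At the true $z$ we have $\E R=\Phi z$ and $|z|^2\le K^2+1$. By the variance bound above, $\Var\langle A,R\rangle\le C\sum_i\|A_i\|_F^2$ for every tuple $A$ of symmetric matrices.

The minimiser is $\widehat z=(1+\Phi^*\Phi)^{-1}\Phi^*R$. Let $l$ represent the functional $z\mapsto L(D)$, and put $y=(1+\Phi^*\Phi)^{-1}l$. Then
\[
L(\widehat G)-L(G)=\langle\Phi y,R-\E R\rangle-\langle y,z\rangle .
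\]
The mean square of this is at most $C(\|\Phi y\|^2+|y|^2)=C\langle l,y\rangle$. If $l\neq0$, the pair $y/\langle l,y\rangle^{1/2}$ is feasible in the definition of $\omega(L;\Delta_m)$, so $\langle l,y\rangle\le\omega(L;\Delta_m)^2$. Theorem \ref{thm:any}(b) concludes.
\end{proof}

\end{document}
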